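# A sharp independence threshold in the central limit theorem for the inverse sample covariance matrix and the mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Mazur and Parolya proved central limit theorems for $l^\top S\bar x$ and $l^\top S^{-1}\bar x$ when the $p\times n$ data matrix follows a location mixture of normal distributions. We keep the random location but require only that any $k$ of the $n$ noise vectors be independent and normal. Let $p/n\to c_0\in(0,1)$. The first theorem extends to all such samples if and only if $k\to\infty$. The second extends if and only if $n(p/n)^{k/2}\to0$. This condition is sufficient for all parameter values, and necessary whenever the Mahalanobis length of the location is bounded in probability. In the counterexample the observations are exchangeable and any $k$ of them follow the original model exactly. The laws of $S$ and of $\bar x$ are each within $3/n$, in total variation, of their laws in that model.

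AMS Classification: 62H10, 62E20, 60F05, 60B20

## 1 Introduction

Estimated portfolio weights and discriminant coefficients have the form $l^\top S^{-1}\bar x$, where $S$ is the sample covariance matrix and $\bar x$ is the sample mean. Bodnar, Mazur and Parolya (2016), cited below as BMP, obtained central limit theorems (CLTs) for this product and for $l^\top S\bar x$ when the dimension $p$ grows with the sample size $n$. Their observations are dependent, but only through a common random location. Given that location, they are independent and normal. Bodnar, Mazur, Muhinyuza and Parolya (2016) treated singular covariance matrices. Related CLTs for independent non-normal entries are due to Bai, Miao and Pan (2007) and Pan and Zhou (2011).

We determine how far the conditional independence can be relaxed. Suppose that only every set of $k$ observations is known to follow the model, and that $p/n\to c_0\in(0,1)$. We show that the CLT for $l^\top S^{-1}\bar x$ holds for all such samples and all parameters exactly when
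$$k-\frac{2\log n}{\log(n/p)}\longrightarrow\infty. \tag{1}$$
For $n=2p$ the threshold is $2\log_2n$. The proofs of BMP rest on three facts: $S$ is Wishart, $\bar x$ is a normal location mixture, and the two are independent. Our counterexample keeps the first two facts up to an error of $3/n$. The failure therefore cannot be detected from $S$ alone or from $\bar x$ alone.

For scalar sums and fixed $k$, counterexamples to the CLT were given by Pruss (1998), Bradley and Pruss (2009) and Boglioni Beaulieu, Lafaye de Micheaux and Ouimet (2021). For sums of fair bits, any $k\to\infty$ suffices; see Benjamini, Gurel-Gurevich and Peled (2012). General Gaussian polynomial threshold functions of degree $d$ require independence of order $d^2$, up to logarithmic factors (arXiv:2612.47788). Applied to a polynomial approximation of $S^{-1}$, that theory leads to about $(\log n)^2$.

Spectral bounds under limited independence were obtained by Alon and Nussboim (2008) and by Doron, Murtagh, Vadhan and Zuckerman (2020). The latter also give a lower bound for graph sparsification that is tight up to a constant factor in $k$. We know of no earlier lower bound for the present statistic.

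The main difficulty is to turn a law with the right moments into one with exactly the right $k$-dimensional marginals, while losing only an additive constant in $k$. We use two ideas developed for random bits: the direct correction of Alon, Goldreich and Mansour (2003), and the combination of duality and hypercontractivity of O'Donnell and Zhao (2018). Rubinfeld and Xie (2013) treat larger finite alphabets. Here each observation is a continuous $p$-dimensional vector, and we compensate by using rotation invariance within blocks of observations.

Section 2 defines the model and states the correction result. Section 3 contains the CLTs and the counterexamples. Section 4 summarizes, and the Appendix proves the correction result.

## 2 Location mixtures of $k$-wise normal distributions

Call $Z=(z_1,\dots,z_n)$ *$k$-wise normal* if any $k$ of its columns are independent $\mathcal N_p(0,I_p)$ vectors. We consider
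$$X=\mu_\nu1_n^\top+\Sigma^{1/2}Z,\qquad \mu_\nu=\mu+B\nu, \tag{2}$$
where $\Sigma$ is positive definite and $Z$ is $k$-wise normal and independent of the random vector $\nu$. The case $k=n$ is the model of BMP, which we call the *original model*. We write $\gamma_n$ for the law of $Z$ in that case.

Throughout, $k$, the parameters and the law of $Z$ may depend on $n$, and
$$c=p/n\to c_0\in(0,1),\qquad a=(1-\sqrt c)^2,\qquad b=(1+\sqrt c)^2,\qquad L=\log n,\qquad J=\lceil L^{11}\rceil .$$
Positive constants $C,\kappa$ may change from line to line. They depend only on $c_0$ and on the constant $K$ where it occurs. Inequalities are meant for large $n$. Unless stated otherwise, $\|\cdot\|_r$ is the norm of $L^r(\gamma_n)$. The sample mean and sample covariance matrix of $Z$ are $\bar z$ and $S_0$, with divisor $n-1$ for the latter.

Fix a unit vector $u\in\mathbb R^p$. Let $G$ be the group of maps $Z\mapsto O_1ZO_2$ with $O_1,O_2$ orthogonal, $O_1u=u$ and $O_21_n=1_n$. Call $Z$ *tame* if the eigenvalues of $S_0$ lie in $[a/2,5]$, $|\operatorname{tr}S_0-p|\le\sqrt n$ and $|\bar z|\le2$.

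**Proposition 1.** *For every $K\ge1$ there is an integer $A=A(c_0,K)$ such that the following holds for large $n$ and $L/K\le k\le KL$. Let $P$ be a $G$-invariant probability law with these properties:*

- *(P1) $P$ and $\gamma_n$ coincide on the set of matrices that are not tame;*
- *(P2) $\int f\,dP=\int f\,d\gamma_n$ for all polynomials $f$ of degree at most $2k+A$;*
- *(P3) $|\int f\,dP|\le K^d\|f\|_2$ for all polynomials $f$ of degree $d\le J$.*

*Then there is a $k$-wise normal law $Q$ with exchangeable columns and $d_{TV}(P,Q)\le3/n$.*

The proof is deferred to the Appendix.

## 3 CLTs for the two products under limited independence

The standardized statistics of BMP are
$$V_n=\frac{\sqrt n}{\sigma_\nu}\left(l^\top S\bar x-l^\top\Sigma\mu_\nu\right),\qquad \widetilde V_n=\frac{\sqrt n}{\tilde\sigma_\nu}\left(l^\top S^{-1}\bar x-\frac{l^\top\Sigma^{-1}\mu_\nu}{1-c}\right),$$
where $l\ne0$ and
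$$\sigma_\nu^2=\left(\mu_\nu^\top\Sigma\mu_\nu+n^{-1}\operatorname{tr}\Sigma^2\right)l^\top\Sigma l+(l^\top\Sigma\mu_\nu)^2+l^\top\Sigma^3l,$$
$$\tilde\sigma_\nu^2=(1-c)^{-3}\left\{(l^\top\Sigma^{-1}\mu_\nu)^2+l^\top\Sigma^{-1}l\,(1+\mu_\nu^\top\Sigma^{-1}\mu_\nu)\right\}.$$
We put $\widetilde V_n=0$ if $S$ is singular. BMP assume $c=c_0+o(n^{-1/2})$, in which case $c$ may be replaced by $c_0$.

### 3.1 The product with the sample covariance matrix

In this subsection we keep the assumptions of Theorem 1 of BMP. The law of $\nu$ is fixed and $c=c_0+o(n^{-1/2})$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. The vectors $l$, $\mu$ and the columns of $B$ have bounded coordinates in an eigenbasis of $\Sigma$.

**Theorem 1.** *The convergence $V_n\to\mathcal N(0,1)$ holds for all models (2) satisfying these assumptions if and only if $k\to\infty$.*

*Proof.* Given $\nu$, the statistic $V_n$ is a polynomial of degree three in $Z$. BMP show that under $\gamma_n$ its conditional law tends to $\mathcal N(0,1)$. A tight sequence of Gaussian polynomials of bounded degree is bounded in every $L^r$ (Janson, 1997, Chapter 6), so all conditional moments converge. The $r$th moment is the same in model (2) once $k\ge3r$. This proves sufficiency.

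For necessity, pass to a subsequence on which $k$ is constant. We use the familiar parity construction. Take $\Sigma=I_p$, $B=0$, $l=\mu=1_p$ and $u=1_p/\sqrt p$. Under $\gamma_n$,
$$V_n=(2n)^{-1/2}\sum_{i=1}^n\{(u^\top z_i)^2-1\}+o_P(1).$$
Split the observations into $k+1$ nearly equal blocks, and let $\xi_0,\dots,\xi_k$ be the standardized block sums. Give $Z$ the density $1+\prod_{i=0}^k\frac12(\sin\xi_i-\mathbb E\sin\xi_i)$ with respect to $\gamma_n$.

Any $k$ columns miss a block, so $Z$ is $k$-wise normal. The density is bounded, so the expansion of $V_n$ remains valid. With $\xi$ standard normal, the characteristic function of $V_n$ tends to
$$e^{-t^2/2}+\left(\tfrac12\mathbb E\big[e^{it\xi/\sqrt{k+1}}\sin\xi\big]\right)^{k+1}.$$
The second term is nonzero for $t\neq0$. ∎

### 3.2 The product with the inverse sample covariance matrix

The next result needs no bounds on the parameters.

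**Theorem 2.** *Assume model (2).*

*(a) If $nc^{k/2}\to0$, then $S$ is invertible with probability tending to one and $\widetilde V_n\to\mathcal N(0,1)$.*

*(b) If $k\to\infty$ and $\|S_0^{-1}\|=O_P(1)$, then $\widetilde V_n=O_P(1+\sqrt n\,c^{k/4})$.*

*Proof.* By decreasing $k$ we may assume $k\le3L/\log(1/c_0)$. Condition on $\nu$. Let $u$ be the unit vector in the direction of $\Sigma^{-1/2}l$, and write $\Sigma^{-1/2}\mu_\nu=\beta v$ with $|v|=1$. We treat arbitrary sequences $(u,v,\beta)$, so the conclusions are uniform in $\nu$.

Under $\gamma_n$, the stochastic representation in the proof of Theorem 2 of BMP reads
$$u^\top S_0^{-1}(\beta v+\bar z)\overset d=\frac{n-1}{\chi^2_{n-p}}\left(\beta u^\top v+\frac{\xi}{\sqrt n}\sqrt{1+\frac{\chi^2_{p-1}(n\beta_\perp^2)}{\chi^2_{n-p+1}}}\right).$$
Here $\beta_\perp^2=\beta^2(1-(u^\top v)^2)$, $\xi\sim\mathcal N(0,1)$, and the four variables are independent. The expression under the root is $(1+o_P(1))(1+\beta_\perp^2)/(1-c)$. Hence $\widetilde V_n\to\mathcal N(0,1)$ under $\gamma_n$ for every sequence $(u,v,\beta)$. It remains to compare the two laws.

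Put $W=ZZ^\top/n$ and
$$F(f)=\left(u^\top f(W)v,\ u^\top f(W)\bar z,\ v^\top f(W)\bar z,\ \bar z^\top f(W)\bar z\right).$$
Write $F=(F_1,\dots,F_4)$ when $f(x)=1/x$. If $W$ is invertible and $F_4<1$, then $S_0$ is invertible, and the Sherman–Morrison formula gives
$$\frac n{n-1}u^\top S_0^{-1}(\beta v+\bar z)=\beta F_1+\frac{F_2(1+\beta F_3)}{1-F_4}. \tag{3}$$

*Gaussian estimates.* Write $\|f\|_{[a,b]}=\max_{[a,b]}|f|$. Let $\Delta$ be the largest distance of a singular value of $Z/\sqrt n$ from $[\sqrt a,\sqrt b]$. Then $\gamma_n(\Delta>t)\le2e^{-nt^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Let $f$ be a polynomial of degree $O(L)$. By the extremal property of Chebyshev polynomials, $|f|\le e^{CL\sqrt\Delta}\|f\|_{[a,b]}$ on the convex hull of the spectrum of $W$. The factor $e^{CL\sqrt\Delta}$ tends to one in every $L^r$. Since $|\bar z|^2\le\|W\|$, the gradient of each coordinate of $F(f)$ with respect to $Z$ has norm at most
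$$Cn^{-1/2}(1+\|W\|)^{3/2}e^{CL\sqrt\Delta}\left(\|f\|_{[a,b]}+\|f'\|_{[a,b]}\right).$$
The Gaussian inequality $\|g-\mathbb Eg\|_r\le C\sqrt r\,\|\nabla g\|_r$ (Pisier, 1986) now gives, for each fixed $r\ge2$ and large $n$,
$$\sqrt n\,\|F(f)-\mathbb EF(f)\|_r\le C\sqrt r\left(\|f\|_{[a,b]}+\|f'\|_{[a,b]}\right). \tag{4}$$

*Approximation of the inverse.* Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $\omega(x)=(1+c-x)/(2\sqrt c)$. We use the residual polynomials of Chebyshev iteration,
$$R_m(x)=\frac{T_m(\omega(x))}{T_m(\omega(0))},\qquad f_m(x)=\frac{1-R_m(x)}x .$$
We have $\|R_m\|_{[a,b]}\le2c^{m/2}$. By Markov's inequality for polynomials, $f_m-1/x$ and its derivative are at most $Cm^2c^{m/2}$ in modulus on $[a,b]$.

Take $m=\lfloor k/2\rfloor-1$. A polynomial of total degree at most $k$ in $(W,\bar z)$ has the same expectation under both laws. Thus, under both laws and for $w\in\{u,v,\bar z\}$,
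$$\mathbb E\operatorname{tr}R_m(W)^2\le Cnc^m,\qquad \mathbb E|R_m(W)w|^2\le Cc^m,\qquad\mathbb E|f_m(W)w|^2\le C.$$
The zeros of $R_m$ lie in $[a,b]$ and $R_m(0)=1$, so $R_m\ge1/2$ on $[0,a/(2m)]$. In case (a), $W$ therefore has an eigenvalue in this interval with probability at most $Cnc^m\to0$. In case (b), we use $W\succeq\frac{n-1}nS_0$. In both cases $\|W^{-1}\|=O_P(m)$.

The identity
$$W^{-1}-f_m(W)=f_m(W)R_m(W)+R_m(W)W^{-1}R_m(W)$$
then yields, under both laws,
$$F=F(f_m)+O_P(c^{m/2}). \tag{5}$$

The first two moments of $F(f_m)$ agree under the two laws. By (4) and (5), $F=\mathbb EF(f_m)+O_P(\epsilon_n)$ with $\epsilon_n=n^{-1/2}+c^{m/2}$. We identify the centering under $\gamma_n$. Its two middle coordinates vanish by symmetry. Also $w^\top W^{-1}w\sim n/\chi^2_{n-p+1}$ for fixed unit vectors $w$, and $F_4\sim\mathrm{Beta}(p/2,(n-p)/2)$. Consequently, under both laws,
$$F=\left(\frac{u^\top v}{1-c},\,0,\,0,\,c\right)+O_P(\epsilon_n).$$
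Since $\tilde\sigma_\nu^2\ge(1+\beta^2)\,l^\top\Sigma^{-1}l$, formula (3) proves (b) and the invertibility in (a).

*The limit law.* In case (a), formulas (3) and (5) give
$$\widetilde V_n=\theta_{0}+\theta^\top\sqrt n\,\{F(f_m)-\mathbb EF(f_m)\}+o_P(1),$$
with the same bounded deterministic sequences $\theta_0,\theta$ under both laws. By (4), replacing $f_m$ by $f_d$ with $d$ fixed changes the linear term by at most $Cd^2c^{d/2}+o(1)$ in $L^2$, again under both laws.

For fixed $d$, each moment of the resulting variable is eventually the same under the two laws, and (4) bounds its $L^r$ norm by $C\sqrt r$. Taylor's formula shows that the two characteristic functions differ by $o(1)$. Letting $d\to\infty$ proves (a). ∎

### 3.3 Sharpness of the condition

The term $c^{k/4}$ in Theorem 2 cannot be reduced. Any symmetric error of that order can be added to the statistic without changing the law of any $k$ observations.

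**Theorem 3.** *Let $K\ge1$ and $L/K\le k\le KL$. There is $\delta=\delta(c_0,K)>0$ with the following property. Let $l$ and $\Sigma$ be given, and let $\zeta$ be a symmetric random variable with $|\zeta|\le\delta c^{k/4}$. For large $n$ there is a $k$-wise normal $Z$ with exchangeable columns such that, for all $\mu$, $B$ and $\nu$:*

*(a) the law of $S$ and the law of $\bar x$ are each within $3/n$, in total variation, of the corresponding law in the original model;*

*(b) $X$ can be coupled with a sample $X^\circ$ from the original model with the same $\nu$, and with a copy of $\zeta$ independent of $(X^\circ,\nu)$, so that with probability tending to one*
$$S=S^\circ,\qquad l^\top S^{-1}\bar x=l^\top(S^\circ)^{-1}\bar x^\circ+\zeta\sqrt{l^\top\Sigma^{-1}l}.$$

*Proof.* Let $u$ be the unit vector in the direction of $\Sigma^{-1/2}l$. Let $A$ be the integer of Proposition 1 for the constant $e^{1+2K}$, and put $j=\lceil(2k+A)/4\rceil$. We start from $Z\sim\gamma_n$ and move its sample mean while leaving its residuals fixed.

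*Step 1: a spectral direction.* Let $\varrho$ be the Marčenko–Pastur law on $[a,b]$. In the variable $\vartheta\in[0,\pi]$ with $\omega(x)=\cos\vartheta$, it is $d\varrho=2(\pi x)^{-1}\sin^2\vartheta\,d\vartheta$. For $g(x)=-xT_{j+2}(\omega(x))$ we get
$$g\,d\varrho=\frac1{2\pi}\{\cos j\vartheta-2\cos(j+2)\vartheta+\cos(j+4)\vartheta\}\,d\vartheta.$$
Since $\pi^{-1}\int_0^\pi x^{-1}\cos r\vartheta\,d\vartheta=c^{r/2}/(1-c)$, it follows that
$$\int x^ig\,d\varrho=0\quad(0\le i<j),\qquad\int x^{-1}g\,d\varrho=\frac{1-c}2\,c^{j/2}. \tag{6}$$

Put $I_*=[a-n^{-1/3},b+n^{-1/3}]$. Let $\mathcal E$ be the event that $Z$ is tame, that the spectrum of $S_0$ lies in $I_*$, and that for every $\phi\in C^1(I_*)$ the three numbers
$$u^\top\phi(S_0)u-\int\phi\,d\varrho,\qquad u^\top\phi(S_0)\bar z,\qquad\bar z^\top\phi(S_0)\bar z-c\int\phi\,d\varrho \tag{7}$$
are at most $n^{-1/3}\|\phi\|_{C^1(I_*)}$ in modulus.

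This event is $G$-invariant, and $\gamma_n(\mathcal E)\to1$. Indeed, the extreme eigenvalues were controlled in the proof of Theorem 2, and $\operatorname{tr}S_0-p=O_P(1)$. The spectral distribution of $S_0$ is within $O_P(n^{-1/2})$ of $\varrho$ in Kolmogorov distance (Götze and Tikhomirov, 2004).

To obtain (7), use an eigenbasis of $S_0$ with random signs. The coordinates $(\alpha_i)$ of $u$ are uniform on the sphere, and the coordinates $(y_i)$ of $\bar z$ are $\mathcal N_p(0,I_p/n)$. These vectors and the eigenvalues are independent. By Kolmogorov's maximal inequality, the partial sums of $\alpha_i^2-1/p$, $\alpha_iy_i$ and $y_i^2-1/n$ are uniformly $O_P(n^{-1/2})$. Integration by parts gives the bound on (7).

*Step 2: moving the mean.* Let $\mathcal F$ be the span of $x^{-1},1,x,\dots,x^J$, and put $s_0=\sqrt{c_0}/20$. On $\mathcal E$ and for $|s|\le s_0$, we construct a vector $\bar z_s$ with $|\bar z_s-\bar z|\le C|s|$ such that, for all $\phi\in\mathcal F$,
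$$u^\top\phi(S_0)\bar z_s=u^\top\phi(S_0)\bar z+s\int\phi g\,d\varrho,\qquad\bar z_s^\top\phi(S_0)\bar z_s=\bar z^\top\phi(S_0)\bar z. \tag{8}$$

The Markov and Chebyshev inequalities for polynomials give $\|\phi\|_{C^1(I_*)}\le L^C\|\phi\|_{L^2(\varrho)}$ on $\mathcal F$, and $|g|\le5$ on $I_*$. In particular $|sg|\le\sqrt c/2$. Take an orthonormal basis $(\phi_i)$ of $\mathcal F$ in $L^2(\varrho)$ and define
$$\Phi(w)=\left(u^\top\phi_i(S_0)w,\ \tfrac12w^\top\phi_i(S_0)w\right)_i .$$
Then (8) has the form $\Phi(\bar z_s)=t_s$. By (7), the vector
$$w_0=s\,g(S_0)u+\left(I_p-s^2g(S_0)^2/c\right)^{1/2}\bar z$$
satisfies $|\Phi(w_0)-t_s|\le|s|L^Cn^{-1/3}$.

The adjoint of $\Phi'(w_0)$ sends $(\phi,\psi)\in\mathcal F^2$ to $\phi(S_0)u+\psi(S_0)w_0$. If $\int(\phi^2+\psi^2)\,d\varrho=1$, then by (7) the squared length of this vector is
$$\int(\phi^2+2sg\phi\psi+c\psi^2)\,d\varrho+o(1)\ge c/3.$$
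Hence the Moore–Penrose inverse $\Phi'(w_0)^+$ is a right inverse of norm at most $C$. The second derivative $\Phi''$ is constant and has norm at most $L^C$. Therefore
$$e\mapsto\Phi'(w_0)^+\left\{t_s-\Phi(w_0)-\tfrac12\Phi''(e,e)\right\}$$
is a contraction of the ball $|e|\le|s|n^{-1/4}$. Its fixed point $e$ gives the required vector $\bar z_s=w_0+e$.

Put $\bar z_s=\bar z$ outside $\mathcal E$, and define $Z_s=Z+(\bar z_s-\bar z)1_n^\top$. The construction is measurable and commutes with $G$. Let $P$ be the law of $Z_s$ at the random value
$$s=2\zeta c^{-j/2}/(1-c),$$
with $\zeta$ independent of $Z$. Since $j=k/2+O(1)$, we have $|s|\le s_0$ when $\delta$ is small enough.

The law $P$ is $G$-invariant. The quantities $S_0$, $u^\top\bar z$ and $|\bar z|$ are unchanged by the construction. Thus (P1) holds, and $S_0$ has the same law under $P$ as under $\gamma_n$. So does $\bar z$, by invariance under the rotations fixing $u$. Moreover, (6) and (8) show that on $\mathcal E$
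$$u^\top S_0^{-1}\bar z_s=u^\top S_0^{-1}\bar z+\zeta. \tag{9}$$

*Step 3: moments.* Let $f$ be a polynomial of degree $d\le J$. Averaging over $G$ preserves its integrals and does not increase $\|f\|_2$, so we may assume that $f$ is invariant. By the first fundamental theorem for orthogonal invariants (see Procesi, 1976), $f$ is a linear combination of products of
$$\operatorname{tr}S_0^i,\qquad u^\top S_0^iu,\qquad u^\top S_0^i\bar z,\qquad\bar z^\top S_0^i\bar z,$$
where each product has degree at most $d$ in $Z$.

By (6) and (8), the only factors that depend on $s$ are $u^\top S_0^i\bar z_s$ with $i\ge j$. They are affine in $s$, and the corresponding invariants have degree at least $2j+1$ in $Z$. Thus, for deterministic $s\in[-s_0,s_0]$, the expectation $\mathbb Ef(Z_s)$ is a polynomial in $s$ of degree at most $d/(2j+1)$. For $d\le2k+A\le4j$ it is affine. The symmetry of $\zeta$ gives (P2).

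For $|s|\le1/n$ we have $\|Z_s-Z\|_F\le1$. The Hermite expansion shows that $\mathbb E\|\nabla^if(Z)\|_{HS}^2\le d^i\|f\|_2^2$. Taylor's formula therefore gives $|\mathbb Ef(Z_s)|\le e^{\sqrt d}\|f\|_2$ for these $s$.

A polynomial of degree $r$ bounded by one on $[-1/n,1/n]$ is bounded by $(2n)^r$ on $[-1,1]$. Since $2j\ge k\ge L/K$, we obtain for all $|s|\le s_0$
$$|\mathbb Ef(Z_s)|\le e^{\sqrt d}(2n)^{d/k}\|f\|_2\le e^{(1+2K)d}\|f\|_2 .$$
This is (P3).

Proposition 1 now supplies an exchangeable $k$-wise normal law $Q$ within $3/n$ of $P$. Part (a) follows from Step 2. Part (b) follows from (9) and a maximal coupling of $P$ and $Q$. ∎

Theorems 2 and 3 together give the threshold (1).

**Corollary 1.** *Fix any sequence of parameters with $\mu_\nu^\top\Sigma^{-1}\mu_\nu=O_P(1)$. Then $\widetilde V_n\to\mathcal N(0,1)$ for every sequence of $k$-wise normal noise matrices if and only if $n(p/n)^{k/2}\to0$. The same equivalence holds within the class of exchangeable samples that satisfy Theorem 3(a).*

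*Proof.* Sufficiency is Theorem 2(a). Suppose that $nc^{k/2}\ge\epsilon>0$ along a subsequence. Increase $k$ to the largest integer for which this inequality holds. Then $k\asymp L$ and $c^{k/4}\asymp n^{-1/2}$.

Apply Theorem 3 with $\zeta=\pm\delta'/\sqrt n$, where $\delta'\in(0,1)$ is a small constant. With probability tending to one, $\widetilde V_n=\widetilde V_n^\circ\pm\eta_n$, where the sign is independent of $(\widetilde V_n^\circ,\nu)$ and
$$\eta_n=\delta'\sqrt{l^\top\Sigma^{-1}l}\big/\tilde\sigma_\nu\in(0,1).$$
By assumption $1/\eta_n=O_P(1)$. Given $\nu$, the law of $\widetilde V_n^\circ$ tends to $\mathcal N(0,1)$ uniformly. Hence $\mathbb Ee^{i\widetilde V_n}=e^{-1/2}\,\mathbb E\cos\eta_n+o(1)$, which does not tend to $e^{-1/2}$. ∎

The boundedness assumption covers a case that BMP single out: the law of $\nu$ is fixed, $\Sigma$ has eigenvalues bounded away from zero and infinity, and $\mu$ and the columns of $B$ have bounded length. So (1) is exactly the condition under which their Theorem 2 extends to model (2).

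Below the threshold, suppose that $k\asymp\log n$ and $\mu_\nu^\top\Sigma^{-1}\mu_\nu=O_P(1)$. The choice $\zeta=\pm\delta c^{k/4}$ then shows that the order in Theorem 2(b) is attained, with no logarithmic loss.

## 4 Summary

For $p/n\to c_0\in(0,1)$, the two CLTs of BMP need different amounts of independence. Any $k\to\infty$ suffices for $l^\top S\bar x$, while $l^\top S^{-1}\bar x$ requires $k-2\log n/\log(n/p)\to\infty$. When this fails, the dependence between $S$ and $\bar x$ can change the limit, although each of them asymptotically has its usual law. The counterexamples are triangular arrays. We have not determined the threshold for individual parameter sequences whose Mahalanobis length diverges.

## 5 Appendix

We first prove three lemmas. The $d$th *chaos* is the span of the Hermite polynomials of total degree $d$ in the entries of $Z$.

**Lemma 1.** *Let $f$ belong to the $d$th chaos of a standard normal $p\times m$ matrix, where $m\ge3$ and $d^2\le m$. Suppose that $f(ZO)=f(Z)$ for all orthogonal $O$ with $O1_m=1_m$. Then the conditional expectation of $f$ given any $r$ columns has $L^2$ norm at most $\{C(r+d)/m\}^{d/4}\|f\|_2$.*

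*Proof.* The chaos embeds isometrically in $(\mathbb R^p)^{\otimes d}\otimes(\mathbb R^m)^{\otimes d}$. Conditional expectation acts on the second factor as $\Pi^{\otimes d}$, where $\Pi$ is a coordinate projection of rank $r$. It suffices to bound this operator on invariant tensors.

First consider tensors invariant under the full orthogonal group of $\mathbb R^{m-1}$. In odd order they vanish. In order $2t\le d$ they are spanned by the tensors of perfect matchings. The Gram matrix of these tensors has entries $(m-1)^{\#\text{loops}}$ and row sums $\prod_{i<t}(m-1+2i)$; see Collins and Śniady (2006). By diagonal dominance its eigenvalues are at least $(m-1)^t/2$.

After a projection of rank at most $r$, the row sums of the Gram matrix are at most $(r+d)^t$. So the projection multiplies squared norms by at most $2\{(r+d)/(m-1)\}^t$.

Now put $e=1_m/\sqrt m$. Split an invariant tensor into $2^d$ orthogonal parts by taking $\mathbb Re$ or $e^\perp$ in each factor. Each factor $e$ contributes $|\Pi e|=(r/m)^{1/2}\le(r/m)^{1/4}$. On $e^\perp$, the map $\Pi$ factors through an orthogonal projection of rank at most $r$, so the preceding bound applies to the other factors. Summing the parts proves the lemma. ∎

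For $1\le i\le j\le n$ put
$$Y_{ij}=n^{-1/2}(z_i^\top z_j-p\,\delta_{ij}),\qquad Y_i=u^\top z_i .$$
Let $\mathcal G$ be the event that all these variables lie in $[-L^2,L^2]$. Let $Y\in\mathbb R^D$, $D=k(k+3)/2$, collect those with indices at most $k$, and put $\mathcal K=[-L^2,L^2]^D$. The vector $Y$ is a maximal invariant of $Z_{[k]}=(z_1,\dots,z_k)$ under the orthogonal maps of $\mathbb R^p$ that fix $u$. A *tame orbit law* is the uniform law on the $G$-orbit of a tame matrix.

**Lemma 2.** *(a) Under $\gamma_n$, the density of $Y$ at $y\in\mathcal K$ is at least $e^{-C(D+|y|^2)}\ge e^{-CL^6}$. There is an integer $C_0=C_0(c_0,K)$ such that every polynomial $f$ of degree at most $d$ on $\mathbb R^D$ satisfies*
$$\max_{\mathcal K}|f|\le n^{C_0k}L^{4d}\|f(Y)\|_2 .$$

*(b) Let $R$ be $\gamma_n$ or a tame orbit law. Each coordinate of $Y$ has $L^r(R)$ norm at most $C\sqrt r$ for $1\le r\le n$. Moreover $R(\mathcal G^c)\le e^{-L^3}$, and $R(\mathcal G^c\mid Z_{[k]})\le e^{-L^3}$ on $\{Y\in\mathcal K\}$.*

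*Proof.* (a) Write a $k\times k$ standard Wishart matrix with $m\asymp n$ degrees of freedom as $mI_k+\sqrt nE$. For $\|E\|_F\le L^4$, the density of $E$ divided by its value at zero is
$$\exp\left\{\frac{m-k-1}2\log\det\left(I_k+\frac{\sqrt n}mE\right)-\frac{\sqrt n}2\operatorname{tr}E\right\}=e^{O(1+\|E\|_F^2)}. \tag{10}$$
Half of the mass lies in a ball of radius $C\sqrt D$, whose volume is at most $e^{CD}$. So the density at zero is at least $e^{-CD}$. Apply this to $Z_{[k]}^\top(I_p-uu^\top)Z_{[k]}$, which is independent of the standard normal vector $Z_{[k]}^\top u$. This gives the density bound.

In particular, the $L^2$ norm of $f$ for the uniform law on $[-1,1]^D$ is at most $e^{CD}\|f(Y)\|_2\le n^{C_0k}\|f(Y)\|_2$. Expand $f$ in orthonormal products of Legendre polynomials. There are at most $(D+1)^d$ such products, each bounded by $(4L^2)^d$ on $\mathcal K$. The Cauchy–Schwarz inequality completes (a).

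(b) For $\gamma_n$, use the normal tail bound, Bernstein's inequality and a union bound.

Under a tame orbit law, $z_j=\bar z+\sqrt{n-1}\,Mo_j$ with $MM^\top=S_0$. Here $(o_j)$ is a uniformly rotated system in $\mathbb R^{n-1}$, independent of $(M,\bar z)$, with $o_i^\top o_j=\delta_{ij}-1/n$. Given $r\le k+1$ of the $o_i$, any other one is
$$o_j=-\frac1{n-r}\sum_{i\text{ given}}o_i+\sqrt{1-\frac1{n-r}}\;\theta,$$
where $\theta$ is uniform on the unit sphere of their orthogonal complement.

The variables $Y_j$, $Y_{jj}$ and $Y_{ij}$, with $i$ given, are $C\sqrt n$-Lipschitz functions of $\theta$. By tameness their conditional means are $O(1)$. Concentration on the sphere bounds their conditional tails at level $t$ by $Ce^{-\kappa t^2}$. If both indices exceed $k$, condition on one of the two columns as well. Integration of the tails and a union bound give the claims. ∎

Let $U$ be the Ornstein–Uhlenbeck operator $Uf(Z)=\mathbb Ef(\frac12Z+\frac{\sqrt3}2Z')$, where the expectation is over $Z'\sim\gamma_n$. It is self-adjoint, contracts $L^\infty$, and multiplies the $d$th chaos by $2^{-d}$.

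**Lemma 3.** *Let $\chi(\tau)$ be either the characteristic function of $Y$ under a tame orbit law, or $\|Ue^{i\tau^\top Y}\|_2$. Then $\int_{|\tau|>L^4}|\chi(\tau)|\,d\tau\le e^{-\kappa L^8}$.*

*Proof.* For $\xi\sim\mathcal N_k(0,I_k)$ and a symmetric matrix $M$,
$$\left|\mathbb Ee^{i(\xi^\top M\xi/2+w^\top\xi)}\right|=\det(I_k+M^2)^{-1/4}\,e^{-w^\top(I_k+M^2)^{-1}w/2}. \tag{11}$$
Identify $\tau$ with a pair $(\Gamma_1,v)$ of a symmetric matrix and a vector. For a small constant $\kappa_1>0$, put
$$\Psi(r,v)=(1+r^2/n)^{-\kappa_1 n}\exp\left\{-\frac{\kappa_1|v|^2}{1+r^2/n}\right\}.$$

Consider a tame orbit. Let $\lambda_i$ be the eigenvalues of $S_0$, and let $\alpha_i,y_i$ be the coordinates of $u,\bar z$ in its eigenbasis. Extend all three sequences by zeros up to $i=n-1$. In this basis the rows of $Z_{[k]}$ are distributed as $\sqrt{\lambda_i}\,\xi_i+y_i1_k$. Here $\xi_1,\dots,\xi_{n-1}$ are independent standard normal vectors, conditioned on the vanishing of
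$$Y^{(0)}=n^{-1/2}\Big\{\sum_i\xi_i\xi_i^\top-(n-1)(I_k-1_k1_k^\top/n)\Big\}.$$

Before conditioning, the characteristic function of $(Y^{(0)},Y)$ at $(\Gamma_0,\Gamma_1,v)$ has modulus equal to a product of terms (11), with
$$M_i=2n^{-1/2}(\Gamma_0+\lambda_i\Gamma_1),\qquad w_i=\sqrt{\lambda_i}\,(\alpha_iv+2n^{-1/2}y_i\Gamma_11_k).$$
Put $r^2=\|\Gamma_0\|_F^2+\|\Gamma_1\|_F^2$. A positive proportion of the $\lambda_i$ vanish, and the remaining $p$ lie in $[a/2,5]$. Hence
$$\|M_i\|_F^2\le Cr^2/n,\qquad\sum_i\|M_i\|_F^2\ge\kappa r^2,\qquad\sum_i|w_i|^2\ge\kappa|v|^2-Ckr^2/n.$$
By $\det(I_k+M^2)\ge1+\|M\|_F^2$ and concavity of the logarithm, the product is at most $e^{Ck}\Psi(r,v)$.

We recover $\chi$ by Fourier inversion in $\Gamma_0$ and division by the density of $Y^{(0)}$ at zero. This is legitimate because the conditional law depends continuously on the conditioning value. By (10) and the argument following it, that density is at least $e^{-CD}$. Thus
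$$|\chi(\tau)|\le e^{CD}\int\Psi(r,v)\,d\Gamma_0.$$

For the second choice of $\chi$, use a basis whose first vector is $u$, and put $r=\|\Gamma_1\|_F$. Apply (11) to the $p$ rows of $Z'_{[k]}$. All have $M_i=\frac32n^{-1/2}\Gamma_1$, and the first has $w_1=\frac{\sqrt3}2(v+n^{-1/2}\Gamma_1Z_{[k]}^\top u)$. For small $\kappa_1$ this gives
$$|Ue^{i\tau^\top Y}|\le\Psi(r,v)\exp(|Z_{[k]}^\top u|^2/8),$$
and hence $\chi(\tau)\le e^{Ck}\Psi(r,v)$.

In either case $\Psi\le e^{-\kappa L^8}$ on $|\tau|>L^4$. The integral of $\Psi^{1/2}$ over all its $O(L^2)$ variables is at most $e^{CL^3}$: integrate first in $v$, and then rescale the matrices by $\sqrt n$. The lemma follows. ∎

**Proof of Proposition 1.** We make two corrections. The first cancels many more moments of the $k$-column marginals, which makes their errors uniformly small on $\{Y\in\mathcal K\}$. The second removes the remaining errors.

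*Step 1: correction on blocks.* Let $\ell_d$ be the element of the $d$th chaos that represents $f\mapsto\int f\,dP$ on that chaos. These are the components of the low-degree likelihood ratio; see Kunisky, Wein and Bandeira (2019). They are $G$-invariant. By (P2) and (P3), $\ell_d=0$ for $1\le d\le2k+A$, and $\|\ell_d\|_2\le K^d$ for $d\le J$.

Put $d_0=10(C_0+3)k$ and $\ell=\sum_{d=1}^{d_0}\ell_d$. Split the columns into $N=\lfloor\sqrt n\rfloor$ blocks with sizes between $\sqrt n/2$ and $2\sqrt n$. In the Hoeffding decomposition of $\ell$ with respect to these blocks, let $f$ be the sum of the components that involve at most $k$ blocks.

Each such component appears in the conditional expectation of $\ell$ given some $k$ blocks. Lemma 1 with $m=n$ and $r\le2k\sqrt n$ gives
$$\|f\|_2^2\le\binom Nk\sum_{2k+A<d\le d_0}K^{2d}\left(\frac{Ck}{\sqrt n}\right)^{d/2}\le C^k\left(\frac k{\sqrt n}\right)^{A/2}. \tag{12}$$
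Here we used $\binom Nk\le(e\sqrt n/k)^k$. The constant $C$ does not depend on $A$.

Let $f^*$ be obtained from $f$ by multiplying its $d$th chaos component by $2^d$. Hypercontractivity gives $\|\phi\|_2\le3^{d_0}\|\phi\|_1$ for polynomials $\phi$ of degree at most $d_0$ (Janson, 1997, Chapter 5). By the Hahn–Banach theorem, there is a function $H^*$ whose projection on these polynomials is $f^*$ and for which
$$\|H^*\|_\infty\le6^{d_0}\|f\|_2\le n^{C-A/9}.$$
Fix $A$ so that the last bound is at most $1/n$.

Let $G'$ be the subgroup of $G$ in which $O_2$ is block diagonal. The function $f^*$ is $G'$-invariant, so by averaging we may take $H^*$ to be $G'$-invariant. Put
$$H=UH^*,\qquad\Lambda=P-(1+H)\gamma_n.$$
The projection of $H$ on polynomials of degree at most $d_0$ is $f$. In particular, $\Lambda$ has total mass zero.

Let $H_d$ be the $d$th chaos component of $H$. For a set $\mathcal I$ of $k$ columns, put $h_d=\mathbb E[\ell_d-H_d\mid Z_{\mathcal I}]$. Since $\mathcal I$ meets at most $k$ blocks, $h_d=0$ for $1\le d\le d_0$.

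For larger $d$, decompose the chaos according to the degrees in the separate blocks. Conditional expectation preserves this orthogonal decomposition and acts on each part as a tensor product. Applying Lemma 1 in each block gives
$$\|h_d\|_2\le(K^d+1)\left(CJ/\sqrt n\right)^{d/4}\le n^{-d/9},\qquad d_0<d\le J. \tag{13}$$

These conclusions hold for every $\mathcal I$. They therefore persist if $H^*$ is averaged over column permutations, which we now do. Then $\Lambda$ is exchangeable, and we take $\mathcal I=\{1,\dots,k\}$. A subscript $k$ on a measure denotes the corresponding marginal.

*Step 2: a pointwise bound.* Each $h_d$ is invariant under the orthogonal maps of $\mathbb R^p$ fixing $u$. It is thus a polynomial in $Y$ of degree at most $d$. By Lemma 2(a) and (13), the function $h=\sum_{d=1}^Jh_d$ satisfies
$$|h|\le n^{C_0k}\sum_{d>d_0}n^{-d/10}\le n^{-3k}\qquad\text{on }\{Y\in\mathcal K\}. \tag{14}$$

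The signed measure $\eta=\Lambda_k-h\gamma_k$ annihilates all polynomials of degree at most $J$ in $Z_{[k]}$. Put $\hat\eta(\tau)=\int e^{i\tau^\top Y}d\eta$ and $r=\lfloor J/2\rfloor$. We have $|\eta|\le P_k+(2+|h|)\gamma_k$ and $\|h\|_2\le1$. By (P1) and invariance, $P-\gamma_n$ is a signed mixture of tame orbit laws with total absolute weight at most two.

For $|\tau|\le L^4$, Taylor's formula, the Cauchy–Schwarz inequality and Lemma 2(b) give
$$|\hat\eta(\tau)|\le\frac1{r!}\int|\tau^\top Y|^r\,d|\eta|\le\frac{(CL^5\sqrt r)^r}{r!}\le e^{-r}.$$
The ball $|\tau|\le L^4$ has volume at most $e^{CL^3}$.

For larger $\tau$, write
$$\eta=(P-\gamma_n)_k-(U\psi)\gamma_k,\qquad\psi=\mathbb E[H^*\mid Z_{[k]}]+\sum_{d=1}^J2^dh_d .$$
Since $\|\psi\|_2\le1$ and $U$ is self-adjoint, Lemma 3 bounds the Fourier transforms of both terms. Altogether, $\int|\hat\eta|\le e^{-\kappa L^8}$.

By Fourier inversion, the image of $\eta$ under $Y$ has a density bounded by $e^{-\kappa L^8}$. Compare this with Lemma 2(a). The comparison lifts from $Y$ to $Z_{[k]}$, because both measures are invariant and $Y$ is a maximal invariant. Together with (14), it gives
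$$|\Lambda_k|\le2n^{-3k}\gamma_k\qquad\text{on }\{Y\in\mathcal K\}. \tag{15}$$

*Step 3: exact correction.* Let $\Lambda'$ be the restriction of $\Lambda$ to $\mathcal G$. Its marginal vanishes outside $\{Y\in\mathcal K\}$. On that set, (15) implies $P_k\le3\gamma_k$, so Lemma 2(b) gives
$$|\Lambda'_k-\Lambda_k|\le Ce^{-L^3}(P_k+\gamma_k)\le n^{-3k}\gamma_k .$$
Hence $\Lambda'_k=h'\gamma_k$ everywhere, where $h'$ is symmetric and $\|h'\|_\infty\le3n^{-3k}$.

Let $h'_0,\dots,h'_k$ be the Hoeffding kernels of $h'$ with respect to single columns. Each is bounded by $2^k\|h'\|_\infty$. The function
$$H'=\sum_{\mathcal I\subset\{1,\dots,n\},\ |\mathcal I|\le k}h'_{|\mathcal I|}(Z_{\mathcal I})$$
satisfies $\mathbb E[H'\mid Z_{[k]}]=h'$ and $\|H'\|_\infty\le3(2n)^kn^{-3k}\le1/n$. Define
$$Q=\gamma_n+\frac{\Lambda'-H'\gamma_n}{1+2/n}.$$
This measure is exchangeable and has $Q_k=\gamma_k$. It is nonnegative, because
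$$(1+2/n)\,Q=P|_{\mathcal G}+\left(2/n+1_{\mathcal G^c}-H1_{\mathcal G}-H'\right)\gamma_n\ge P|_{\mathcal G}.$$
So $Q$ is a $k$-wise normal probability law. The last inequality and Lemma 2(b) give $d_{TV}(P,Q)\le2/n+P(\mathcal G^c)\le3/n$. ∎
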